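# Shortlisting in Cascade Multiterminal Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cascade coding of the sum of independent Gaussian sources $X$ and $Y$ under squared-error distortion, when the source $Y$ at the relay is weak. The inner bound of Cuff, Su, and El Gamal combines two tactics, forwarding and recompressing. We introduce a third: the first encoder nominates equally good codewords for $X$, and the relay picks the one that agrees best with $Y$.

Fix link rates $R_1>R_2>0$ in nats, let the variance ratio $P_Y/P_X$ tend to zero, and measure the distortion saved over forwarding in units of $2(R_1-R_2)P_Y/\log(P_X/P_Y)$. In the limit, time-shared Gaussian auxiliary variables save exactly $1-e^{-2R_2}$ units. The inner bound saves exactly one unit, with arbitrary auxiliary variables on any fixed number of letters. Shortlisting saves at least two. Thus each fixed-letter extension of the inner bound is strictly suboptimal for the Gaussian sum once $Y$ is weak enough. The optimal distortion itself is not determined.

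## I. Introduction

When measurements are aggregated along a path, each node must add its own observation to data that is already compressed. This is awkward when the observation is small, since quantizing again may add more error than the observation is worth.

Cuff, Su, and El Gamal [1] isolated this difficulty in the cascade multiterminal network. Encoder 1 observes $X$ and sends a message at rate $R_1$ to Encoder 2. Encoder 2 observes $Y$ and sends a message at rate $R_2$ to a decoder, which estimates $X+Y$. Their inner bound forwards part of the first message and recompresses the rest together with $Y$. Optimizing over jointly Gaussian auxiliary variables, they found a threshold at $R_1=\frac12\log(P_X/P_Y)$, below which everything is forwarded. They noted that the Gaussian restriction might lose something.

For example, take independent sources and $R_2<R_1<\frac12\log(P_X/P_Y)$. The Gaussian solution fills the second link with a description of $X$, discards $Y$, and leaves the rate $R_1-R_2$ idle. We ask about this idle rate. How much can forwarding and recompressing gain from it, and can a different tactic gain more?

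Known results for Gaussian cascades favor Gaussian test channels. Permuter and Weissman [2] showed that they are optimal in a cascade whose side information is known to both encoders. For sums of independent sources, Yang, Grover, and Kar [3] improved the cut-set bound and showed that Gaussian recompression is within $O(\sqrt D)$ of the optimal sum rate as the distortion $D$ vanishes. That limit keeps the variances fixed and lies on the recompression side of the threshold.

Single-letter random coding bounds are known to fail in other networks. Krithivasan and Pradhan [4] used lattices to improve on Berger–Tung coding for linear functions of correlated Gaussian sources. Wagner, Kelly, and Altuğ [5] showed that the Berger–Tung bound is loose for sources with nearly common components. Closest in spirit to our scheme is the work of Shirani and Pradhan [6], who place a code of finite length inside a long one to preserve correlation between encoders. These gains rely on dependence between the sources. Our code also has an inner layer of finite length, but the sources are independent. Choosing among equivalent codewords is familiar from Gelfand–Pinsker coding [7]. Here one node finds the candidates and another chooses, so the list itself must be communicated cheaply.

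In this paper we first construct the shortlist code. We then prove a converse for the inner bound of [1], with no restriction on the auxiliary variables, and show that it is asymptotically attained. Both results concern independent sources, a fixed $R_2$, and $P_Y/P_X\to0$. The comparisons are collected in Theorem V.3 and Corollary V.4.

## II. Problem Specifics

### A. Objective

The sources are independent and i.i.d., scaled so that $X\sim\mathcal N(0,1)$ and $Y\sim\mathcal N(0,s)$ with $s<1$. Logarithms are natural. A code of length $n$ consists of a first message, computed from $X^n$, a second message, computed from the first and from $Y^n$, and an estimate $Z^n$, computed from the second. The messages take at most $e^{nR_1}$ and $e^{nR_2}$ values. The distortion is $\frac1nE|X^n+Y^n-Z^n|^2$. By the law of large numbers, repeating a code also meets the high-probability criterion of [1].

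Let $D$ be the least distortion at $(R_1,R_2)$ in the closure of the achievable region. Throughout, $R_1\ge R_2>0$ and
$$b=e^{-2R_2},\qquad L=\log\frac1s,\qquad t=\frac{R_1-R_2}{L/2}.$$
Thus $t$ is the idle rate as a fraction of the threshold. Limits are taken as $s\to0$ with $R_2$ fixed.

Forwarding has distortion $b+s$. We study the *gain*
$$G=b+s-D .$$
The cut-set bound $D\ge b(1+s)$ gives $G\le(1-b)s$.

### B. Forwarding and Recompressing

Apply the inner bound of [1] to blocks $X,Y\in\mathbb R^k$. It allows all distributions $p(x)p(y)p(u,v|x)p(z|y,u,v)$ satisfying
$$kR_1\ge I(X;U,V),\qquad kR_2\ge I(X;U)+I(Y,V;Z|U). \tag{1}$$
The variable $U$ is forwarded and $V$ is recompressed. Their alphabets may be any standard Borel spaces. Let $D_k$ be the infimum of $\frac1kE|X+Y-Z|^2$ under (1), and let $G_k=b+s-D_k$.

Define $G_{\rm g}$ like $G_1$, but require all variables to be jointly Gaussian given a time-sharing variable $Q$, which is part of $U$ and independent of the sources. Then $G_{\rm g}\le G_1\le G_k$.

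Each gain is concave and nondecreasing in $R_1$, and nonnegative at $t=0$. Hence, for each of them,
$$\text{gain}\ge c\,t_0s\ \text{ at }t=t_0\quad\Longrightarrow\quad\text{gain}\ge c\,ts\ \text{ for }0\le t\le t_0. \tag{2}$$

## III. Shortlist Inner Bound

Recompression needs to know $X$ to within a squared error of order $s$. The relay can do with much less if Encoder 1 tells it which codewords are good.

Suppose Encoder 1 nominates $N$ codewords for a block of length $n$. The one best aligned with $Y$ lowers the total squared error by an amount of order $\sqrt{sn\log N}$. The second link pays $\log N$ nats for the choice and $\frac12\log n$ nats for using a finite block. On the first link, the whole list costs only about $\frac12\log N$ nats per letter, because all the nominees are close to the same vector. Balancing these terms gives a block length of order $L/s$.

**Theorem III.1 (Shortlist bound).** *Fix $R_2>0$, numbers $\alpha,\tau\in(0,1)$, and $P\ge1$ with $\alpha P+(1-\alpha)b<1$. Fix $t>\alpha\tau$ and let $R_1=R_2+tL/2$. Then*
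$$\liminf_{s\to0}\frac Gs\ \ge\ \alpha g,\qquad\text{where}\quad g=\Big(1-\frac bP\Big)\frac{2\tau}{1+2\tau}.$$

The proof uses two lemmas. The first is the code itself, which is built from entropy-coded random spherical quantizers (compare [8], [9]).

**Lemma III.2.** *Fix $P>b$ and $\tau\in(0,1)$, and let $X$ have variance $P$. Then a triple $(r_1,r_2,d)$ is achievable with*
$$r_1=\Big(\frac\tau2+o(1)\Big)L,\qquad r_2=\frac12\log\frac Pb+(g+o(1))\frac{s}{2b},\qquad d=b+s-(2g-o(1))s .$$

*Proof.* Put
$$\beta=\frac bP,\qquad N=\lceil s^{-\tau}\rceil,\qquad n=\Big\lceil\frac{b(1+2\tau)L}{gs}\Big\rceil .$$
Then $\log N\sim\tau L$, $\log n\sim L$, and $N\log n=o(n)$. In this proof $X$ and $Y$ are blocks of length $n$.

*Encoding.* Let $\mathcal C$ consist of $N$ independent codebooks. Each is an infinite i.i.d. sequence of uniform points on the sphere of radius $a=\sqrt{nP(1-\beta)}$. In codebook $i$, Encoder 1 finds the first word $Z_i$ with
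$$\langle X,Z_i\rangle\ge a\sqrt{1-\beta}\,|X| .$$
Call its index $K_i$. Encoder 1 sends $K^N=(K_1,\dots,K_N)$. Encoder 2 computes $J=\arg\max_i\langle Y,Z_i\rangle$ and sends $(J,K_J)$. The decoder outputs $Z_J$.

For each realization of $\mathcal C$, repeat this over many blocks and compress both messages losslessly. The codewords are bounded, so a vanishing error probability has a vanishing effect on distortion. By convexity we may average over $\mathcal C$. The triple
$$\tfrac1n\big(H(K^N|\mathcal C),\ H(J,K_J|\mathcal C),\ E|X+Y-Z_J|^2\big)$$
is therefore achievable.

*Second link.* A spherical cap has at least the area of its flat base. If $\omega_n$ is the volume of the unit ball, each word is therefore accepted with probability
$$p\ge\frac{\omega_{n-1}}{n\omega_n}\beta^{(n-1)/2}\ge\frac{\beta^{n/2}}{\sqrt{2\pi n}} .$$
This probability does not depend on $X$. The $K_i$ are i.i.d. geometric and independent of $(X,Y,Z_1,\dots,Z_N)$, so $K_J$ has the same geometric law. Its entropy satisfies
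$$H(K_1)\le1+\log\frac1p\le\frac n2\log\frac1\beta+\frac12\log n+O(1). \tag{3}$$
Since $H(J,K_J|\mathcal C)\le\log N+H(K_1)$ and $(\tau+\frac12)L/n\sim gs/(2b)$, the stated $r_2$ suffices.

*Distortion.* We have $E|X|\ge\sqrt{P(n-1)}$. The acceptance rule then gives
$$E|X-Z_i|^2\le nb+2P,\qquad E|X-Z_J|^2\le nb+2P. \tag{4}$$

Given $X$, write $Z_i/a=c_iX/|X|+\sqrt{1-c_i^2}\,e_i$. The $e_i$ are independent uniform unit vectors orthogonal to $X$. The cosine $c_i$ has density proportional to $(1-c^2)^{(n-3)/2}$ on $[\sqrt{1-\beta},1]$. For fixed $\delta>0$, the events $c_i>\sqrt{1-\beta}+\delta$ and $\langle e_i,e_j\rangle>\delta$, for $i\neq j$, have probability exponentially small in $n$. A union bound shows that, with probability tending to one,
$$|Z_i-Z_j|^2\ge(2-o(1))\,a^2\beta\qquad\text{for all }i\ne j .$$

The Sudakov–Fernique inequality [10] says that $E\max A_i\ge E\max B_i$ for centered Gaussian vectors with $E(A_i-A_j)^2\ge E(B_i-B_j)^2$ for all $i,j$. Given the list, take $A_i=\langle Y,Z_i\rangle$, and let the $B_i$ be independent with variance $(1-o(1))sa^2\beta$. For the exceptional lists the expected maximum is still nonnegative. Thus
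$$E\langle Y,Z_J\rangle\ge(1-o(1))\sqrt{2sa^2\beta\log N}=(1-o(1))\,ngs .$$
Since $E|X+Y-Z_J|^2=E|X-Z_J|^2+ns-2E\langle Y,Z_J\rangle$ and $1/n=o(s)$, we obtain the stated $d$.

*First link.* Let $\tilde X=X+\sqrt{P/N}\,\xi$, where $\xi$ is an independent standard Gaussian vector. Since $\mathcal C$ is independent of $(X,\tilde X)$,
$$\begin{aligned}H(K^N|\mathcal C)&=I(K^N;\tilde X|\mathcal C)+H(K^N|\tilde X,\mathcal C)\\&\le I(X;\tilde X)+\sum_{i=1}^N\big[H(K_i)-I(K_i,\mathcal C;\tilde X)\big].\end{aligned}$$
By (4) and the Gaussian rate-distortion bound,
$$I(K_i,\mathcal C;\tilde X)\ge I(Z_i;\tilde X)\ge\frac n2\log\frac1{\beta+2/n+1/N}.$$
By (3), each bracket is at most $n/(2\beta N)+O(\log n)$. Hence
$$\frac1nH(K^N|\mathcal C)\le\frac12\log(N+1)+\frac1{2\beta}+O\Big(\frac{N\log n}n\Big)=\Big(\frac\tau2+o(1)\Big)L.\qquad\blacksquare$$

The code works best when $P$ is large. The second lemma lets Encoder 1 concentrate the power of $X$ on the coordinates where lists are used.

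**Lemma III.3.** *Let $\alpha\in(0,1)$, $P\ge1$, and $P'>0$ satisfy $\alpha P+(1-\alpha)P'=1$, and put*
$$r_0=-\frac\alpha2\log P-\frac{1-\alpha}2\log P' .$$
*Suppose the triples $T$ and $T'$ are achievable when $X$ has variance $P$ and $P'$, respectively, and $Y$ has variance $s$. Then $(r_0,r_0,0)+\alpha T+(1-\alpha)T'$ is achievable when $X$ has variance $1$.*

*Proof.* For $P=1$ this is time-sharing, so let $P>1$. Take a block length $m\to\infty$, and give all nodes $\lceil e^{m(r_0+\delta)}\rceil$ independent uniform rotations. After one rotation, the fraction of the energy of $X$ in the first $m_1=\lfloor\alpha m\rfloor$ coordinates has the $\mathrm{Beta}(m_1/2,(m-m_1)/2)$ law, independently of $X$. By Laplace's method, it exceeds $\alpha P$ with probability $e^{-m(r_0+o(1))}$, and conditioned on this it converges to $\alpha P$.

Encoder 1 sends the index of the first such rotation $O$, and Encoder 2 forwards it. If there is none, the decoder outputs zero. That event is independent of the sources and has vanishing probability.

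The two parts of $OX$ have independent uniform directions. Encoder 1 replaces their lengths by independent, suitably scaled chi variables. The result $X^\circ$ consists of two independent white Gaussian vectors, with variances $P$ and $P'$. The old and new lengths, divided by $\sqrt m$, have the same mean-square limits, so $E|OX-X^\circ|^2=o(m)$. Also, $OY\sim\mathcal N(0,sI)$ is independent of $X^\circ$.

Apply the two given codes to the two parts of $(X^\circ,OY)$, and rotate the output back. The triangle inequality gives the claimed distortion. Finally, fix all the randomness at values that do no worse than the average, and let $\delta\to0$. $\blacksquare$

*Proof of Theorem III.1.* The hypothesis says that $P'=(1-\alpha P)/(1-\alpha)$ exceeds $b$. Take $T$ from Lemma III.2. Let $T'$ be forwarding at the rate $r'$ defined by $r_0+\alpha r_2+(1-\alpha)r'=R_2$. Then
$$r'=\frac12\log\frac{P'}b-\frac{\alpha}{1-\alpha}(g+o(1))\frac s{2b},$$
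which is positive for small $s$. The distortion of $T'$ is
$$P'e^{-2r'}+s=b+s+\frac\alpha{1-\alpha}(g+o(1))s .$$
Lemma III.3 gives total distortion $b+s-(\alpha g-o(1))s$. The first link carries $(\alpha\tau/2+o(1))L$, which is eventually less than $R_1$. $\blacksquare$

**Corollary III.4.** *For every $R_2>0$ and $\epsilon>0$ there are $t_0,s_0>0$ such that $G\ge(2-\epsilon)ts$ whenever $0\le t\le t_0$ and $s\le s_0$.*

*Proof.* Take $P$ large and $\tau$ small, so that $g/\tau>2-\epsilon$. Take $\alpha$ small enough for Theorem III.1, choose $t_0$ slightly above $\alpha\tau$, and apply (2). $\blacksquare$

## IV. Converse for Forwarding and Recompressing

We now bound the gain of every distribution allowed in (1). To gain anything, $Z$ must be an almost optimal reproduction of $X$. Given $U$ and $X$, it must then look like a sample from a posterior under Gaussian noise. In fixed dimension, that posterior is sensitive to $X$ in every direction in which it has appreciable variance. So Encoder 2 must know $X$ very accurately in those directions, and each one costs about $L/2$ nats on the first link.

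**Theorem IV.1 (Converse for the inner bound).** *Fix $R_2>0$ and $k\ge1$. As $s\to0$, uniformly over $R_1\ge R_2$,*
$$G_k\le(1+o(1))\,ts+o(s/L).$$

*Proof.* We use Talagrand's inequality [11]: any law $\nu$ can be coupled with $\mathcal N(0,cI)$ at mean squared distance at most $2c\,\mathrm{KL}(\nu\|\mathcal N(0,cI))$. In particular, the squared length of the mean of $\nu$ obeys the same bound. All error terms below depend only on $k$, $b$, and $s$.

Take a distribution satisfying (1), and put $\Gamma=k(b+s)-E|X+Y-Z|^2$. We may assume $\Gamma\ge0$, so $E|Z|^2=O(1)$. Write
$$M=(U,V),\qquad W=X-Z,\qquad\gamma=\mathcal N(0,bI_k).$$
Given $M$, the source $X$ is independent of $(Y,Z)$. Define
$$\begin{aligned}\iota&=I(Y;Z|M), &\lambda&=I(V;Z|X,U),\\ \kappa&=E\,\mathrm{KL}(P_{W|U,Z}\|\gamma), & v&=E|Z-E[Z|M]|^2 .\end{aligned}$$

*Step 1: The gain is controlled by $v$.* By Markovity and the chain rule,
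$$kR_2\ge I(X;U)+I(X,Y,V;Z|U)=I(X;U,Z)+\lambda+\iota .$$
Expanding $\kappa$ gives $I(X;U,Z)=kR_2+\kappa-(E|W|^2-kb)/(2b)$. Therefore
$$E|W|^2-kb\ge2b(\kappa+\lambda+\iota). \tag{5}$$
Since $Y$ is independent of $M$, we have $E|E[Y|M,Z]|^2\le2s\iota$, and so
$$E\langle Y,Z\rangle=E\big\langle E[Y|M,Z],\,Z-E[Z|M]\big\rangle\le\sqrt{2s\iota v}.$$
It follows that
$$0\le\Gamma=2E\langle Y,Z\rangle-(E|W|^2-kb)\le2\sqrt{2s\iota v}-2b\iota\le\frac{sv}b. \tag{6}$$
As $v=O(1)$, this forces $\iota=O(s)$. Then (5) and (6) give
$$E|W|^2=kb+O(s),\qquad\kappa+\lambda=O(s). \tag{7}$$
By Talagrand's inequality, there is also a $W_0\sim\gamma$, independent of $(U,Z)$, with
$$E|W-W_0|^2=O(s). \tag{8}$$

*Step 2: Truncation.* Let $r=L^{1/4}$. Given $M$, draw a copy $X'$ of $X$ independently of everything else. The event $\mathcal E=\{|X|\le r,\ |X'|\le r\}$ has $\Pr(\mathcal E^c)=O(L^{-2})$.

Take $f(w)=|w|^2\mathbf 1\{|w|>r/2\}/(4b)$. The variational formula for relative entropy gives
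$$Ef(W)\le\kappa+\log\int e^f\,d\gamma=O(L^{-2}).$$
Since $|Z|\le2\max(|X|,|W|)$, we conclude that
$$E\big[|Z|^2\mathbf 1\{|Z|>r\}\big]=O(L^{-2}). \tag{9}$$

Let $\mu_u$ be the law of $Z$ given $U=u$. Let $\bar z_u$ be its mean conditioned on $|Z|\le r$, or zero if that event is null. Put
$$A_u=\int_{|z|\le r}(z-\bar z_u)(z-\bar z_u)^{\mathsf T}\,\mu_u(dz).$$
Let $\Pi$ be the projection onto the eigenspaces of $A_U$ with eigenvalue above $L^{-2}$, and let $\ell$ be its rank. Both are functions of $U$ alone.

*Step 3: Each direction of $\Pi$ contributes at most $b$ to $v$.* We have $E[Z|M]=E[Z|M,X]$, so this predicts $Z$ at least as well as $\Pi X+\Pi^\perp\bar z_U$ does. Thus
$$v\le E|\Pi W|^2+E|\Pi^\perp(Z-\bar z_U)|^2 .$$
By (8), the first term is $bE\ell+O(\sqrt s)$. The second is at most $kL^{-2}+4E[|Z|^2\mathbf 1\{|Z|>r\}]$. By (9),
$$v\le bE\ell+O(L^{-2}). \tag{10}$$

*Step 4: The message locates $\Pi X$.* Let $\pi_{u,x}$ have density
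$$p_{u,x}(z)=\frac{e^{-|x-z|^2/(2b)}}{\int e^{-|x-z'|^2/(2b)}\,\mu_u(dz')}$$
with respect to $\mu_u$. This would be the law of $Z$ given $(U,X)$ if $W$ had law $\gamma$ independently of $(U,Z)$. The chain rule therefore gives
$$E\,\mathrm{KL}(P_{Z|M}\|\pi_{U,X})=\lambda+E\,\mathrm{KL}(P_{Z|U,X}\|\pi_{U,X})\le\lambda+\kappa .$$
The left side is unchanged when $X'$ replaces $X$. The squared Hellinger distance $d_H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ is at most $\mathrm{KL}(\nu\|\nu')$. By the triangle inequality and (7),
$$E\,d_H^2(\pi_{U,X},\pi_{U,X'})\le4(\lambda+\kappa)=O(s).$$

Suppose $|x|,|x'|,|z|\le r$. Both densities are then at least $e^{-2r^2/b}$, so
$$\big|\log p_{u,x}(z)-\log p_{u,x'}(z)\big|\le2e^{r^2/b}\Big|\sqrt{p_{u,x}(z)}-\sqrt{p_{u,x'}(z)}\Big| .$$
The difference of logarithms is $\langle x-x',z\rangle/b$ plus a term that does not depend on $z$. Square and integrate against $\mu_u$ over $|z|\le r$. Centering minimizes the integral on the left, so
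$$(x-x')^{\mathsf T}A_u(x-x')\le4b^2e^{2r^2/b}\,d_H^2(\pi_{u,x},\pi_{u,x'}).$$
With $\sigma^2=s\exp(L^{3/4})$, we obtain
$$E\big[|\Pi(X-X')|^2\mathbf 1_{\mathcal E}\big]=O\big(L^2e^{2\sqrt L/b}s\big)=O(\sigma^2L^{-2}). \tag{11}$$

*Step 5: The cost on the first link.* Given $(M,X',Z)$, let $f_0$ and $f_1$ be the densities of
$$\mathcal N(Z,\,bI)\qquad\text{and}\qquad\mathcal N(\Pi X'+\Pi^\perp Z,\ \sigma^2\Pi+b\Pi^\perp).$$
By (7), $E[-\log f_0(X)]=\frac k2\log(2\pi eb)+O(s)$. Moreover,
$$-\log f_1(X)\le-\log f_0(X)-\frac\ell2\log\frac b{\sigma^2}+\frac{|\Pi(X-X')|^2}{2\sigma^2}.$$
Bound $h(X|M)=h(X|M,X',Z)$ by the cross entropy with the mixture $(1-1/L)f_1+f_0/L$. Keep only the first component on $\mathcal E$ and only the second on $\mathcal E^c$. This gives
$$h(X|M)\le\frac k2\log(2\pi eb)-\frac{E\ell}2\log\frac b{\sigma^2}+\frac{E[|\Pi(X-X')|^2\mathbf 1_{\mathcal E}]}{2\sigma^2}+o(1). \tag{12}$$
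Now use (11), $kR_1\ge I(X;M)$, and $\log(b/\sigma^2)\sim L$. We find
$$E\ell\le(1+o(1))\,kt+o(1/L).$$
Together with (6) and (10), this proves the theorem. $\blacksquare$

It matters that $k$ is fixed. The code of Lemma III.2 is itself an instance of (1), with $U=\mathcal C$ and $V=K^N$, but on a number of letters of order $L/s$.

## V. Special Cases

### A. Gaussian Auxiliary Variables

Time-sharing already puts the idle rate to use, by lifting a fraction $t$ of the letters above the threshold. To first order, Gaussian variables can do no better.

**Lemma V.1.** *For fixed $R_1>R_2>0$, we have $G_{\rm g}=(1-b+o(1))\,ts$.*

*Proof.* Gaussian recompression has distortion $(1-b)e^{-2R_1}+b(1+s)$ [1]. At first-link rate $\frac12\log(L/s)$, which corresponds to $t=1+o(1)$, its gain is $(1-b)(1-1/L)s$. The lower bound follows from (2).

For the upper bound, continue the proof of Theorem IV.1 with $k=1$. Now $\operatorname{Var}(X|M)$ depends only on $Q$. So the event $B=\{\operatorname{Var}(X|M)\le\sigma^2\}$ is determined by $U$ and independent of $X$. The derivation of (12) applies with $\mathbf 1_B$ in place of $\Pi$ and $\ell$, and its third term is then at most $\Pr(B)$. Hence $\Pr(B)\le(1+o(1))t$.

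On $B^c$, the difference $X-X'$ is conditionally Gaussian with variance above $2\sigma^2$. Its magnitude exceeds $\sigma$ with conditional probability at least $1/3$. By (11), $\Pr(B^c,\ \ell=1)=O(L^{-2})$.

Predict $Z$ by $(1-b)X$ on $B$, by $X$ on $B^c\cap\{\ell=1\}$, and by $\bar z_U$ elsewhere. As in Step 3, the last two events contribute $O(L^{-2})$ to $v$. By (8), the first contributes
$$\begin{aligned}E[(bX-W)^2\mathbf 1_B]&=b^2\Pr(B)-2bE[ZW\mathbf 1_B]+(1-2b)E[W^2\mathbf 1_B]\\&=b(1-b)\Pr(B)+O(\sqrt s).\end{aligned}$$
Now apply (6). $\blacksquare$

### B. Arbitrary Auxiliary Variables

The factor $1-b$ disappears if Encoder 1 looks at $X$ before deciding which letters are recompressed.

**Lemma V.2.** *For every $R_2>0$ and $\epsilon>0$ there are $t_0,s_0>0$ such that $G_1\ge(1-\epsilon)ts$ whenever $0\le t\le t_0$ and $s\le s_0$.*

*Proof.* Let $\mu$ be uniform on $[-A,A]$. Choose $\alpha>0$ so small that $\alpha\mu\le\mathcal N(0,1-b)$ as measures. There is then a variable $Z^*\sim\mathcal N(0,1-b)$ and an event $F$ of probability $\alpha$ such that $Z^*\sim\mu$ given $F$. Write $X=Z^*+W$, with $W\sim\mathcal N(0,b)$ independent of $(Z^*,\mathbf 1_F)$. Let $E_F$ denote expectation given $F$. Define
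$$\psi(x)=\log\int e^{(xz-z^2/2)/b}\mu(dz),\qquad\pi_x(dz)=e^{(xz-z^2/2)/b-\psi(x)}\mu(dz),$$
and $\phi(x)=\mathrm{KL}(\pi_x\|\mu)$.

The law $\pi_x$ is the posterior of $Z^*$ given $F$ and $X=x$. It is $\mathcal N(x,b)$ conditioned on $[-A,A]$. Therefore
$$\eta_A:=bE_F\psi''(X)=\frac1bE_F\operatorname{Var}(\pi_X)\longrightarrow1\qquad\text{as }A\to\infty .$$
Fix $A$ with $\eta_A>1-\epsilon$. The derivatives of $\psi$ are bounded, being scaled cumulants of bounded variables. Similarly, $\phi''(x)=O(1+|x|)$.

Outside $F$, set $U=Z=Z^*$ and let $V$ be constant. On $F$, let $U$ be a special symbol, let $V=X+\sqrt{s/L}\,\xi$ with $\xi$ an independent standard Gaussian, and draw $Z\sim\pi_{V+Y}$. The constraints (1) hold with $r_1=(\alpha/2+o(1))L$ and
$$r_2=I(X;U)+\alpha E_F\phi(V+Y).$$
On the other hand, $R_2=I(X;U,Z^*)=I(X;U)+\alpha E_F\phi(X)$. Taylor's formula gives $r_2-R_2=O(s)$.

Put $S=X+Y$ and $\tilde S=V+Y$. By direct calculation,
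$$\int(S-z)^2\pi_{\tilde S}(dz)+2b\,\phi(\tilde S)=S^2-2b\big[\psi(\tilde S)+(S-\tilde S)\psi'(\tilde S)\big].$$
The right side is $S^2-2b\psi(S)+O((S-\tilde S)^2)$. Its mean given $F$ is therefore
$$E_F[X^2-2b\psi(X)]+s-\eta_As+o(s).$$
The same identity at $S=\tilde S=X$ shows that $E_F[X^2-2b\psi(X)]=b+2bE_F\phi(X)$. Outside $F$ the distortion is $b+s$. The total distortion $d$ thus satisfies
$$d+2b(r_2-R_2)=b+s-\alpha\eta_As+o(s).$$

Time-share equally with forwarding at rate $2R_2-r_2$, whose distortion is $b+s+2b(r_2-R_2)+O(s^2)$. The result has second-link rate $R_2$, gain $(\alpha\eta_A/2-o(1))s$, and $t=\alpha/2+o(1)$. Take $t_0$ slightly above $\alpha/2$ and apply (2). $\blacksquare$

### C. Fixed Rates

When both rates are fixed, $t$ tends to zero and has order $1/L$. Corollary III.4, Theorem IV.1, and Lemmas V.1 and V.2 then combine to give the following.

**Theorem V.3.** *Let $X\sim\mathcal N(0,1)$ and $Y\sim\mathcal N(0,s)$ be independent. Fix $R_1>R_2>0$ and $k\ge1$. Then*
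$$\lim_{s\to0}\frac{G_{\rm g}}{ts}=1-e^{-2R_2},\qquad\lim_{s\to0}\frac{G_k}{ts}=1,\qquad\liminf_{s\to0}\frac G{ts}\ge2 .$$
*In particular, for all $s$ below some $s_0(R_1,R_2,k)>0$, Gaussian variables with time-sharing do not exhaust the inner bound of [1], and $D<D_k$.*

We have no converse matching the last inequality. The true order of $G$ at fixed rates lies between $s/L$ and $s$, and is left open.

### D. A Fixed Fraction of the Threshold

When $R_1$ is a small fixed fraction of the threshold, the inner bound misses a constant share of the whole gap between forwarding and the cut-set bound.

**Corollary V.4.** *For the same sources and fixed $R_2>0$ and $k\ge1$, there is a $c>0$ such that, for all small enough $s$,*
$$cs\le\sup_{R_1\ge R_2}(D_k-D)\le(1-e^{-2R_2})\,s .$$

*Proof.* The upper bound follows from $G_k\ge0$ and the cut-set bound. For the lower bound, take $\epsilon=1/2$ and $t=t_0$ in Corollary III.4. Theorem IV.1 then gives $G-G_k\ge(\frac12-o(1))t_0s$. $\blacksquare$

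For a numerical example, let the idle rate be one quarter of the threshold. In the limit, forwarding and recompressing on any fixed number of letters gain at most $1/4$ of the variance of $Y$. Theorem III.1, with $P=1$, $\tau=1/4$, and $\alpha\to1$, shows that shortlisting gains at least the fraction $(1-e^{-2R_2})/3$. This is larger as soon as $R_2$ exceeds one bit.
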